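# Beyond hyperplanes: the expressive power of string kernels with tame decision regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Languages that form hyperplanes in the feature space of a string kernel are easy to learn from positive data, but the method has failed on two basic syntactic patterns: nested brackets and unmarked copying. We ask whether other kernels and other decision regions can do better. We allow any feature map computed by a weighted automaton with real weights, and any region definable in an o-minimal structure. Such regions include half-spaces, ellipsoids, varieties and the acceptance regions of standard feed-forward networks. We prove that if a language has such a representation in dimension $d$, then its syntactic monoid has no chain of more than $(d+1)^3$ idempotents, and all its subgroups are linear. Hence the bracket language has no representation, and the word problem of a group has one exactly when it is already a hyperplane for some such kernel. We also rule out the copy language. The results extend to two-way probabilistic and quantum finite automata, which answers a question of Ambainis and Watrous.

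**Keywords** Kernel methods · Grammatical inference · Weighted automata · O-minimality

## 1 Introduction

One way to make grammatical inference tractable is to replace grammars by geometry. Strings are mapped to feature vectors, and a language is described by the region its vectors occupy. Clark, Costa Florêncio and Watkins (2011) studied the case where the region is an affine subspace. The resulting *planar* languages can be learned efficiently from positive examples, and they include several that are not context-free.

Two failures in their experiments stand out. On the language of balanced brackets, the learner found only that opening and closing brackets are equally numerous. On the copy language $\{ww\}$ it overgeneralised badly, although it did well when the midpoint was marked. These are the standard abstractions of centre embedding and of cross-serial dependencies. The authors proposed two ways of extending their method: other kernels, and other regions, such as half-spaces, manifolds and clusters.

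It is not obvious that these extensions have any limit. Two real features already suffice to encode a string without loss, so every language is the preimage of *some* region. The question is what can be done with a region that is geometrically reasonable.

We take "reasonable" to mean *tame*, that is, definable in an o-minimal expansion of the real field. This covers every finite description built from polynomials, exponentials, inequalities and quantifiers. We put no bound on the size of the description or on the precision of the weights. The features may be computed by any weighted automaton, which covers all the kernels in the experiments just mentioned. Our results are as follows.

- **Nesting is impossible.** The bracket language has no tame representation. Brackets nested to depth $m$ need $\Omega(m^{1/3})$ features, however complicated the region (Theorem 10, Corollary 11).
- **For word problems, hyperplanes are optimal.** The word problem of a finitely generated group is tame if and only if it is planar, and this holds if and only if the group is linear over $\mathbb R$ (Theorem 13, Corollary 14).
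- **Unmarked copying is impossible** (Theorem 15).

The first two results come from constraints on the syntactic monoid of every tame language. All three also apply to a single linear recurrent layer followed by a standard feed-forward network of any size, and to two-way probabilistic and quantum finite automata.

### 1.1 Techniques

An example shows where the difficulty lies. Write $h(u)=|u|_a-|u|_b$, with $a$ opening and $b$ closing. Put $K=n+2$. A string $w$ of length at most $n$ is balanced exactly when
$$h(w)=0\quad\text{and}\quad \sum_{u\text{ a prefix of }w}K^{-h(u)}<K. \tag{1}$$
The four features $1$, $h$, $K^{-h}$ and the sum are updated linearly. So four features and one fixed shape of region handle every finite length, provided the weights may depend on that length. Counting arguments and bounds on VC dimension therefore cannot prove our result.

For fixed $K$, test (1) fails because many harmless prefixes eventually outweigh one bad prefix. We show that something similar happens in every representation. We pass to limits of long strings, using idempotent ultrafilters, and attach two Lie groups to each limit. Their dimensions do not decrease along a chain of idempotents. A tame set can distinguish two consecutive limits only if one of the dimensions increases.

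### 1.2 Previous work

Open half-spaces for weighted automata define the stochastic languages (Rabin 1963; Turakainen 1969). Some context-free languages are known not to be stochastic (Nasu and Honda 1971; Freivalds et al. 2010). The tame languages form a strictly larger class, since stochastic languages are not closed under union (Fliess 1974). We know of no earlier proof that the bracket language is not stochastic.

General lower bounds for kernel methods use sign-rank (Ben-David et al. 2002). The corresponding measure for hyperplanes is support-rank (see Göös et al. 2025). Both allow arbitrary feature maps, and for the prefix–suffix matrix of the bracket language both give only a constant.

Ambainis and Watrous (2002) introduced two-way automata with a constant-size quantum register and asked whether they can recognise balanced brackets. Corollary 11 shows that they cannot, even with unbounded error and unlimited time. Remscrim (2020) constructed such automata for the word problems of many linear groups. Corollary 14 shows that linearity is necessary.

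### 1.3 Outline

Section 2 fixes notation and states the standard results we use. Section 3 defines tame representations and reduces them to invertible matrices. Section 4 analyses limits of long products, and Sect. 5 derives the main theorems. Section 6 discusses their scope.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $L\subseteq\Sigma^*$. Strings $w,w'$ are *congruent* if $uwv\in L\Leftrightarrow uw'v\in L$ for all $u,v$. The congruence classes form the syntactic monoid $M(L)$.

Idempotents of a semigroup are ordered by $e\ge f$ if $ef=fe=f$. A *subgroup* of a semigroup is a subsemigroup that is a group; its identity may be any idempotent. A group is *linear* if it embeds in some $GL_n(\mathbb R)$.

### 2.1 Kernels

A *finite-state feature map* of dimension $d$ has the form
$$\phi(w_1\cdots w_n)=\alpha A_{w_1}\cdots A_{w_n},$$
where $\alpha\in\mathbb R^d$ is a row vector and each $A_a$ is a real $d\times d$ matrix. The Parikh, spectrum, fixed-length subsequence and gap-weighted feature maps are linear images of such maps. One keeps the weighted counts of all shorter patterns as auxiliary coordinates. In this paper, *planar* means the preimage of an affine subspace under some finite-state feature map.

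For a rational kernel $\kappa$ (Cortes et al. 2004) and fixed strings $s_1,\dots,s_n$, the vector $(\kappa(s_i,w))_i$ is also a linear image of a finite-state map. This holds even when the feature space of $\kappa$ has infinite dimension.

### 2.2 Tame sets

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ with three properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals.

Fix any such structure and call its members *tame*. A function is tame if its graph is, and a family $(X_t)$ is tame if $\{(t,x):x\in X_t\}$ is. Any set defined from tame sets by a first-order formula is tame. We use the following facts; for the first two see van den Dries (1998).

**(T1)** A tame set is a finite union of *cells*. These are tame connected $C^2$ submanifolds, each tamely homeomorphic to an open cube. A set of dimension at least $n$ has a coordinate projection to $\mathbb R^n$ with non-empty interior. If $X\ne\emptyset$, then $\dim(\overline X\setminus X)<\dim X$. In a tame family, the parameters whose fibre has a given dimension form a tame set, over which dimensions of base and fibre add. The number of connected components of the fibres is bounded.

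**(T2)** A tame family of non-empty sets has a tame choice function. A tame function of one variable is continuous for all large arguments.

**(T3)** (Marker and Steinhorn 1994.) If $(X_t)$ is a tame family of subsets of $\mathbb R^n$ and $p$ is any ultrafilter on $\mathbb R^n$, then $\{t:X_t\in p\}$ is tame.

**(T4)** (Speissegger 1999.) Every o-minimal structure is contained in one in which $\exp$ and $\arctan$ are tame. Sine and cosine are then tame on $[-1,1]$.

By (T4), the decision regions of Gaussian kernel machines, and of networks with ReLU, sigmoid, tanh or softmax units, are tame in a suitable structure.

### 2.3 Ultrafilters

For a semigroup $S$, regarded as a discrete set, let $\beta S$ be the compact space of ultrafilters on $S$. It is a semigroup under the product
$$X\in pq\iff\{a:\{b:ab\in X\}\in q\}\in p.$$
Semigroup morphisms extend to morphisms of these semigroups. A property holds for *$p$-most* $a$ if the set on which it holds belongs to $p$.

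We use the following facts (Hindman and Strauss 2012, Chaps. 1, 2 and 4). The semigroup $\beta S$ contains an idempotent. Below every idempotent lies a *minimal* idempotent $p$. Such a $p$ belongs to every two-sided ideal of $\beta S$, and $p(\beta S)p$ is a group. The ultrafilters containing a given ideal of $S$ form an ideal of $\beta S$.

## 3 Representations

It costs little to allow linear relations in place of matrices, and doing so will cover two-way machines. A *linear relation* on $\mathbb R^d$ is a subspace of $\mathbb R^d\times\mathbb R^d$. These form a monoid $\mathrm{Rel}_d$ under composition, which we write from left to right. When subspaces are identified with their orthogonal projectors, both $\mathrm{Rel}_d$ and its multiplication are semialgebraic.

**Definition 1** A language $L$ is *tame in dimension $d$* if $L=\rho^{-1}(R)$ for a monoid morphism $\rho:\Sigma^*\to\mathrm{Rel}_d$ and a tame set $R\subseteq\mathrm{Rel}_d$. It is *tame* if this holds for some $d$.

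The preimage of a tame region under a finite-state feature map of dimension $d$ is tame in dimension $d$: take $\rho(a)$ to be the graph of $A_a$. Regular and planar languages are tame. For a fixed o-minimal structure, tame languages are closed under Boolean operations, inverse morphisms and quotients by a string.

### 3.1 Two-way machines

Consider a machine with a classical two-way head on the tape $\vdash w\dashv$, a finite control, and a probabilistic or quantum register of constant size. It starts on the left marker. Its transition coefficients are arbitrary, and it need not halt.

**Proposition 2** *The acceptance probability of such a machine is a semialgebraic function of $\rho(w)$, for some morphism $\rho:\Sigma^*\to\mathrm{Rel}_d$. Hence any language it recognises, with bounded or unbounded error, is tame.*

*Proof* Describe the non-halted part of a computation by a vector $x=(x_i)$, with one block $x_i\in\mathbb R^m$ for each tape cell. In the quantum case a block lists a Hermitian matrix for each classical state. One step is a linear map $A$, which sends each block to its own cell and the adjacent cells by maps that depend only on the scanned symbol. The probability of accepting in that step is a linear function $c(x)$, which is a sum of local terms.

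Physical states span the space. Hence the powers of $A$ are bounded, and $\sum_t c(xA^t)$ converges for every $x$. Boundedness makes the space the direct sum of the kernel and image of $I-A$. So, if $e$ is the initial vector, the system
$$e=y+x(I-A),\qquad yA=y \tag{2}$$
has a solution. For any solution, convergence gives $c(y)=0$ and $c(xA^t)\to0$. The acceptance probability $\sum_t c(eA^t)$ therefore telescopes to $c(x)$.

At each boundary between cells, record the contributions of $xA$ and $yA$ that cross it in each direction, together with the part of $c(x)$ accumulated to its left. The equations for one cell impose a linear relation between the data at its two boundaries, and this relation depends only on the symbol in the cell. This defines $\rho$, with $d=4m+1$. The acceptance probability is the unique total compatible with $\rho(w)$ and the affine equations of the two end cells. □

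### 3.2 Reduction to invertible matrices

A relation $\Lambda$ has a domain, an image, a kernel $\{v:(v,0)\in\Lambda\}$ and an indeterminacy $\{v:(0,v)\in\Lambda\}$. It is determined by these four subspaces and the induced isomorphism
$$\operatorname{dom}\Lambda/\ker\Lambda\longrightarrow\operatorname{im}\Lambda/\operatorname{ind}\Lambda.$$
The dimension of either quotient is the *rank* of $\Lambda$. The rank of a string $w$ is that of $\rho(w)$.

**Lemma 3** *Let $L=\rho^{-1}(R)$ be tame, let $P\subseteq\Sigma^*$ be a subsemigroup, and let $z\in P$ have the least rank $r$ occurring in $P$. Put $Q=zPz$. There is a morphism $\sigma:Q\to GL_r(\mathbb R)$ such that, for all $u,v\in\Sigma^*$, some tame set $R_{u,v}$ satisfies*
$$uwv\in L\iff\sigma(w)\in R_{u,v}\qquad(w\in Q).$$
*In particular, tame sets separate the images of distinct congruence classes in $Q$.*

*Proof* Multiplying a relation on the right can only shrink its domain and enlarge its kernel. Multiplying on the left can only shrink its image and enlarge its indeterminacy. By minimality, every $\rho(w)$ with $w\in Q$ thus has the same four subspaces as $\rho(z)$, and so does $\rho(zz)$. Write $A_w:\mathrm{dom}/\ker\to\mathrm{im}/\mathrm{ind}$ for the induced isomorphism.

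Consider the relation
$$J=\{(v+\mathrm{ind},\,v+\ker):v\in\mathrm{im}\cap\mathrm{dom}\}.$$
The relation $\rho(w)\rho(w')$ is the pullback of $A_wJA_{w'}$. Since $\rho(zz)$ has rank $r$, so does $J$, and hence $J$ is an isomorphism. Thus $\sigma(w)=A_wJ$ is a morphism into $GL(\mathrm{dom}/\ker)$. Finally, $\rho(uwv)$ is a semialgebraic function of $\sigma(w)$. □

## 4 Limits of long products

Throughout this section $G=GL_r(\mathbb R)$, and ultrafilters belong to $\beta G$. Write $p\approx q$ if $p$ and $q$ contain the same tame sets. Let $\dim p$ be the least dimension of a tame member of $p$.

### 4.1 Carriers

A *carrier* of $p$ is a connected Lie subgroup of $G$, not necessarily closed, that has dimension $\dim p$ and includes a tame member of $p$.

A coset of an $n$-dimensional connected Lie subgroup is a countable union of smooth images of $\mathbb R^n$, so its projections to $\mathbb R^{n+1}$ have measure zero. By (T1), its tame subsets have dimension at most $n$.

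**Lemma 4** *Every idempotent $p$ has a carrier.*

*Proof* Let $Z\in p$ be a cell of dimension $n=\dim p$. Call $Y\subseteq Z\times Z$ *large* if its fibre over $a$ belongs to $p$ for $p$-most $a$. The large sets form an ultrafilter. By the fibre dimension formula, no tame set of dimension less than $2n$ is large.

The set $Y=\{(a,c)\in Z^2:ac\in Z\}$ is large, because $pp=p$. By (T1), its interior $Y^\circ$ in $Z^2$ is large too. Differentiating multiplication at $(a,c)\in Y^\circ$ and comparing dimensions gives
$$(T_aZ)\,c=T_{ac}Z=a\,(T_cZ),$$
where $T_aZ$ is the tangent space at $a$.

Fix $a$ whose fibre in $Y^\circ$ belongs to $p$, and let $Z'\in p$ be a connected component of that fibre. Put $\mathfrak h=a^{-1}T_aZ$. Then $T_cZ'=\mathfrak hc$ for every $c\in Z'$.

The vector fields $c\mapsto vc$, for $v\in\mathfrak h$, are tangent to $Z'$, so their brackets are as well. Hence $\mathfrak h$ is the Lie algebra of a connected Lie subgroup $H$ of dimension $n$. The connected integral manifold $Z'$ lies in one right coset of $H$. By idempotence, there are $b,c$ with $b,c,bc\in Z'$. Then $b=(bc)c^{-1}\in H$, so that coset is $H$. □

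### 4.2 Profiles

Let $\mathcal U$ be the set of functions $\psi:G\to[0,1]$ satisfying
$$\psi(gb)\le\psi(b)+2\|g^{-1}-I\|\qquad(g,b\in G),$$
where $\|\cdot\|$ is the operator norm. We call these functions *profiles*. They are equicontinuous, so pointwise and locally uniform convergence agree on $\mathcal U$, which is compact and metrisable.

The formula $(g\psi)(b)=\psi(bg)$ defines a jointly continuous left action of $G$ on $\mathcal U$. Extend it to ultrafilters by
$$p\psi=\lim_{g\to p}g\psi.$$
Then $(pq)\psi=p(q\psi)$, and $p\psi$ depends continuously on $p$. By (T3), $p\psi$ is tame whenever $\psi$ is.

A tame set $R\subseteq G$ has the tame profile
$$\delta_R(X)=\min\Bigl\{1,\ \inf_{Y\in R}\|YX^{-1}-I\|\Bigr\}.$$
That $\delta_R\in\mathcal U$ follows from
$$Y(gX)^{-1}-I=(YX^{-1}-I)+YX^{-1}(g^{-1}-I).$$

Profiles record only approximate membership. For an idempotent, this is enough to recover exact membership.

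**Lemma 5** *Let $p$ be an idempotent with carrier $H$. Suppose that $ps=s$, that $s$ contains a tame subset of a left coset of $H$, and that $s\delta_R=p\delta_R$ for every tame $R$. Then $s\approx p$.*

*Proof* Suppose some tame $R$ belongs to $s$ but not to $p$. We may assume that $R$ lies in a left coset of $H$. Choose a tame $Z\in p$ inside $H$, and put $n=\dim p$. The tame set $D=RZ^{-1}$ lies in the same coset as $R$, so $\dim D\le n$.

Since $R\in ps$, we have $(s\delta_R)(a)=0$ for $p$-most $a$. Since $R\notin pp$, we have $a^{-1}R\notin p$ for $p$-most $a$. Therefore the tame set
$$\{a\in Z:(p\delta_R)(a)=0,\ a^{-1}R\notin p\}$$
belongs to $p$, and includes a cell $A$ of dimension $n$. Identify $A$ with an open cube. By (T1), $A\cap\overline{D\setminus A}$ has dimension less than $n$. Choose a closed $n$-dimensional cube $C\subseteq A$ that avoids it.

For $X\in Z$, put $R_X=RX^{-1}\cap A$. Let $a\in C$. As $(p\delta_R)(a)=0$, each neighbourhood of $a$ meets $RX^{-1}$ for $p$-most $X$. By the choice of $C$, the same holds for $R_X$. On the other hand, $a\notin R_X$ for $p$-most $X$. Hence each neighbourhood of $a$ meets the boundary $\partial R_X$, taken in $A$, for $p$-most $X$.

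Apply this to the points of a finite net in $C$. For every $t\in(0,1)$ we obtain an $X(t)$ such that every point of $C$ lies within $t$ of $\partial R_{X(t)}$. By (T2), we may take $X(t)$ to be tame. Each boundary has dimension less than $n$, so
$$W=\{(t,y):0<t<1,\ y\in\partial R_{X(t)}\}$$
has dimension at most $n$. But $\overline W\setminus W$ includes $\{0\}\times C$, which has dimension $n$. This contradicts (T1). □

The next lemma says that a tame profile cannot return close to itself after a large translation. For this to hold, translations must be measured modulo its stabiliser.

**Lemma 6** *Let $x$ be a finite tuple of tame profiles, with stabiliser $S\le G$. Then $gS\mapsto gx$ is a homeomorphism from $G/S$ onto the orbit $Gx$.*

*Proof* It suffices to show that $g_nx\to x$ implies $g_nS\to S$. By continuity, $S$ is the only possible limit point of $g_nS$. So suppose that a subsequence leaves every compact subset of $G/S$.

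Let $K_t=\{b\in G:\|b\|,\|b^{-1}\|\le t\}$. For every $t\ge1$ there is some $g\notin K_tS$ with $|gx-x|\le1/t$ on $K_t$. By (T2), there is a curve $\gamma(t)$, continuous for large $t$, such that $\gamma(t)S$ leaves every compact set while
$$x_t:=\gamma(t)x\longrightarrow x.$$

Let $\mathfrak s$ be the Lie algebra of $S$. The stabiliser of $x_t$ has Lie algebra $\mathfrak s_t=\gamma(t)\mathfrak s\gamma(t)^{-1}$. By continuity of the action, every limit point of $\mathfrak s_t$ in the Grassmannian is contained in $\mathfrak s$. The dimensions agree, so $\mathfrak s_t\to\mathfrak s$.

Choose a linear complement $\mathfrak m$ to $\mathfrak s$. For sufficiently small fixed $\eta>0$, two things hold:

1. $\exp v\notin S$ for every $v\in\mathfrak m$ with $\|v\|=\eta$.
2. For all large $t$, the map $v\mapsto(\exp v)\gamma(t)S$ is a local diffeomorphism on the open $\eta$-ball in $\mathfrak m$.

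The second statement follows from transversality and $\mathfrak s_t\to\mathfrak s$.

The image of the open ball is thus open, and that of the closed ball is compact. The path $t'\mapsto\gamma(t')S$, for $t'\ge t$, starts in the first image and eventually leaves the second. It must meet the image of the sphere. Hence $x_{t'}=(\exp v_t)x_t$ for some $t'>t$ and some $v_t\in\mathfrak m$ of norm $\eta$. Let $t\to\infty$ along a sequence on which $v_t$ converges to some $v$. We obtain $(\exp v)x=x$, contrary to the first statement. □

We shall use two consequences, for finite tuples $x,x'$ of tame profiles.

**(A)** *If $px=hx$ with $h\in G$, then $p\psi=h\psi$ for every profile $\psi$ fixed by the stabiliser $S$ of $x$.* Indeed, $gS\to hS$ along $p$.

**(B)** *If $x$ and $x'$ each lie in the closure of the other's orbit, they lie in the same orbit.* Both orbits are locally compact, so both are open and dense in their common closure.

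### 4.3 Stabilisers

For an idempotent $p$, let $F(p)$ be the set of tame profiles fixed by $p$. It contains every $p\delta_R$. Let $T(p)\le G$ be the pointwise stabiliser of $F(p)$.

The stabiliser of a finite tuple of tame profiles is closed and tame, so it is a Lie group with finitely many components. Choose a tuple from $F(p)$ that minimises first the dimension of this group and then its number of components. The stabiliser of that tuple is $T(p)$. By (A),
$$p\text{ fixes every profile that }T(p)\text{ fixes}. \tag{3}$$

Let $B$ be the group of upper triangular matrices with positive diagonal. We use the standard facts that $\exp$ maps the Lie algebra of each connected Lie subgroup of $B$ bijectively onto that subgroup, and that connected unipotent Lie subgroups are Zariski closed.

**Lemma 7** *The group $T(p)$ is connected and is contained in a conjugate of $B$.*

*Proof* By Gram–Schmidt orthogonalisation, $G/B$ is compact. Let $y=\lim_{X\to p}XB$, and suppose that $t\in T(p)$ moves $y$. Choose a compact semialgebraic neighbourhood $W$ of $y$ with $ty\notin W$. Put $R=\{X:XB\in W\}$, which belongs to $p$.

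We have $(p\delta_R)(t)=(p\delta_R)(I)=0$. So for $p$-most $X$ there is $g_X$ with $g_XtX\in R$, and we can arrange that $g_X\to I$ along $p$. Taking limits gives $ty\in W$, a contradiction. Thus $T(p)$ fixes $y$, and lies in a conjugate of $B$.

Every element of $T(p)$ has a positive power in the identity component. Its logarithm in this conjugate of $B$ therefore lies in the Lie algebra of $T(p)$. So $T(p)$ is connected. □

**Proposition 8** *If $p\ge q$ are idempotents, then $\dim p\le\dim q$ and $T(p)\subseteq T(q)$. If $\dim p=\dim q$ and $\dim T(p)=\dim T(q)$, then $p\approx q$.*

*Proof* Let $H$ be a carrier of $q$, and let $Z\in q$ be a tame subset of $H$. Since $pq=q$, the tame set $\{a:a^{-1}Z\in q\}$ belongs to $p$. It lies in $H$, because each of its elements satisfies $aZ\cap Z\ne\emptyset$. Hence $\dim p\le\dim q$. If equality holds, $H$ is also a carrier of $p$.

From $pq=q$ we also get $F(q)\subseteq F(p)$, and so $T(p)\subseteq T(q)$. If the dimensions of these groups agree, the groups are equal by Lemma 7. Then (3) shows that $q$ fixes every member of $F(p)$. Since $q=qp$,
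$$q\delta_R=q(p\delta_R)=p\delta_R$$
for every tame $R$. Now apply Lemma 5 with $s=q$. □

**Corollary 9** *If $p_1\ge\dots\ge p_m$ are idempotents with $p_i\not\approx p_{i+1}$ for all $i<m$, then $m\le2r^2+1$.*

*Proof* The integer $\dim p_i+\dim T(p_i)$ is strictly increasing and lies between $0$ and $2r^2$. □

## 5 Expressive power

We now return to languages, and treat nesting, groups and copying in turn.

### 5.1 Nesting

**Theorem 10** *If $L$ is tame in dimension $d$, then every chain of idempotents in $M(L)$ has at most $(d+1)^3$ elements. If the representation uses invertible matrices, the bound is $2d^2+1$.*

*Proof* Let $e_1>\dots>e_m$ be a chain, and let $r_j$ be the least rank of a string in the class $e_j$. Since $e_je_{j+1}=e_{j+1}$, the sequence $r_j$ is non-increasing. We show that it takes any one value $r$ at most $2r^2+1$ times. This proves both claims, because $\sum_{r=0}^d(2r^2+1)\le(d+1)^3$.

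Suppose that $r_i=\dots=r_k=r$. Apply Lemma 3 to $P=e_i\cup\dots\cup e_k$, with $z\in e_i$ of rank $r$. For $w\in P$, the string $zwz$ is congruent to $w$. So $Q=zPz$ meets each of these classes.

Put $Q_j=Q\cap(e_i\cup\dots\cup e_j)$. This is a semigroup in which $Q\cap e_j$ is an ideal. Choose an idempotent $p_i\in\beta Q_i$. Having chosen $p_j$, regard it as an element of $\beta Q_{j+1}$, and take a minimal idempotent $p_{j+1}\le p_j$ there. Then $Q\cap e_j\in p_j$ for each $j$.

The images $\sigma(p_i)\ge\dots\ge\sigma(p_k)$ are pairwise separated by tame sets, by Lemma 3. Corollary 9 gives $k-i+1\le2r^2+1$. □

Let **Bracket** be the set of strings $w\in\{a,b\}^*$ with $h(w)=0$ and $h(u)\ge0$ for every prefix $u$. Whether the empty string is included makes no difference to tameness. Let $\mathbf{Bracket}_m$ be the regular sublanguage in which every prefix also satisfies $h(u)\le m$.

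**Corollary 11** *The language* **Bracket** *is not tame. In particular, it is not stochastic, and no two-way probabilistic or quantum finite automaton with a classical head recognises it. If $\mathbf{Bracket}_m$ is tame in dimension $d$, then $(d+1)^3\ge m+1$. With invertible matrices, $2d^2\ge m$.*

*Proof* For **Bracket**, the string $ab$ is congruent to the empty string. The classes $e_j$ of $b^ja^j$ therefore satisfy $e_ie_j=e_{\max(i,j)}$. They are distinct, because $a^i(b^ja^j)b^i$ is balanced exactly when $j\le i$. This is an infinite chain, so Theorem 10 and Proposition 2 apply.

Next, $ua^jb^jv\in\mathbf{Bracket}_m$ exactly when $uv\in\mathbf{Bracket}_m$ and $h(u)+j\le m$. Thus the classes of $a^jb^j$, for $0\le j\le m$, form a chain of $m+1$ idempotents. □

The closure properties transfer this result to other recursive languages. For instance, replace $a$ by `(x+` and $b$ by `x)+`, and append `x`. The result is a well-formed arithmetic expression exactly when the original string is balanced. So the language of arithmetic expressions is not tame.

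For invertible matrices, the bound on depth has the right order, and hyperplanes attain it.

**Proposition 12** *$\mathbf{Bracket}_m$ is planar for a finite-state feature map of dimension $O(\sqrt m)$ with invertible matrices.*

*Proof* Put $k=\lceil\sqrt{m+2}\rceil$, and let $\omega$ be a primitive $(m+2)$th root of unity. For $0\le i,j<k$, let $c_{ij}=\omega^{i+kj}$ if $i+kj<m+2$, and $c_{ij}=0$ otherwise. Use the features $1$, $h(w)$, and the real and imaginary parts of
$$f_i(w)=\omega^{ih(w)},\qquad g_j(w)=\sum_{w=uv}\sum_i c_{ij}\,\omega^{ih(u)-kjh(v)}.$$
These $4k+2$ features have invertible linear updates.

If $h(w)=0$, then $h(v)=-h(u)$ in each term. So $\sum_jg_j(w)$ is $m+2$ times the number of prefixes with $h(u)\equiv-1\pmod{m+2}$. The language is therefore defined by $h=\sum_jg_j=0$. □

### 5.2 Groups

We use two standard facts about real algebraic groups. Compact subgroups of $GL_n(\mathbb R)$ are Zariski closed (Onishchik and Vinberg 1990). By Chevalley's theorem, if $A\trianglelefteq A'$ are Zariski closed subgroups of $GL_n(\mathbb R)$, then $A'$ has a real rational representation with kernel $A$ (Borel 1991, Theorem 5.6).

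**Theorem 13** *If $L$ is tame, then every subgroup of $M(L)$ is linear.*

*Proof* Let $\Gamma$ be a subgroup of $M(L)$. Apply Lemma 3 to the semigroup of strings whose class lies in $\Gamma$. We obtain $Q$, a morphism $\sigma:Q\to G$ and a surjection $\pi:Q\to\Gamma$. Ultrafilters on $Q$ act on profiles through $\sigma$, and we apply the notation of Sect. 4 to their images. Let $Q_1$ be the fibre of $\pi$ over the identity, and let $p$ be a minimal idempotent of $\beta Q_1$.

*Step 1: a group of ultrafilters.* Let $\Omega$ be the semigroup of ultrafilters on $Q$ that contain a fibre of $\pi$. Then $\pi$ extends to $\Omega$. Put
$$E=p\Omega p,\qquad E_1=p(\beta Q_1)p.$$
By minimality, $E_1$ is a group. Given $s\in E$, choose $s'\in E$ with $\pi(s')=\pi(s)^{-1}$. Both $ss'$ and $s's$ lie in $E_1$, so $s$ is invertible. Hence $E$ is a group, and $E/E_1\cong\Gamma$.

*Step 2: a map to a Lie group.* Write $F=F(p)$ and $T=T(p)$. Let $N$ be the normaliser of $T$ in $G$, and let $x$ be a finite tuple from $F$ with stabiliser $T$.

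The group $E$ permutes $F$. For $s\in E$, the tuples $x$ and $sx$ lie in each other's orbit closures. By (B), $sx=h_sx$ for some $h_s\in G$. By (A), $h_s$ acts on all of $F$ as $s$ does. It therefore permutes $F$, and so normalises $T$. We obtain a homomorphism
$$\chi:E\to N/T,\qquad s\mapsto h_sT.$$

Suppose $s\in\ker\chi$. Then $s\delta_R=s(p\delta_R)=p\delta_R$ for all tame $R$. Let $Z\in p$ be a tame subset of a carrier of $p$. Since $s^{-1}s=p$, we have $a^{-1}Z\in s$ for some $a$. Lemma 5 now gives $s\approx p$. Tame sets separate the fibres of $\pi$, so $s\in E_1$. Consequently
$$\Gamma\cong\chi(E)/K,\qquad\text{where }K=\chi(E_1). \tag{4}$$

*Step 3: $K$ is compact.* The set $C=\{ux:u\in\beta Q_1\}$ is compact. If $v$ is the inverse of $pup$ in $E_1$, then $v(ux)=x$. So $C\subseteq Gx$ by (B), and Lemma 6 identifies $C$ with a compact subset of $G/T$.

Clearly $K\subseteq C\cap(N/T)$. Conversely, suppose $ux=gx$ with $g\in N$. Then $T$ fixes $gx$, so $p$ fixes it by (3). Hence $pupx=gx$ and $gT\in K$. Thus $K=C\cap(N/T)$, which is compact because $N$ is closed.

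*Step 4: $N/T$ has a faithful continuous linear representation.* By Lemma 7, $T$ is connected, so $N$ is the normaliser of its Lie algebra. In particular, $N$ is Zariski closed, and its identity component $N^0$ has finite index. The unipotent elements of $T$ form a connected, and hence Zariski closed, subgroup $U$, which is normal in $N$.

Let $V_1,\dots,V_k$ be the composition factors of $\mathbb R^r$ under $N^0$. By Lemma 7, $T$ has a common eigenvector in each $V_j$, with positive eigenvalues. The connected group $N^0$ permutes the finitely many common eigenspaces of $T$, so it preserves each one. Hence $T$ acts on $V_j$ by positive scalars.

Consider the homomorphism
$$\ell:N^0\to\mathbb R^k,\qquad \ell(g)=\bigl(\log|\det(g|V_j)|\bigr)_j.$$
Its restriction to $T$ has kernel $U$, and $\ell(T)$ is a linear subspace. Let $N'$ be the preimage under $\ell$ of a complementary subspace. Then $N^0=N'T$ and $N'\cap T=U$, so $N^0/T\cong N'/U$ as Lie groups. Chevalley's theorem for $U\trianglelefteq N$ gives a faithful continuous representation of this group. Inducing it gives one of $N/T$.

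In this representation $K$ is compact, hence Zariski closed. Apply Chevalley's theorem once more, to $K$ and its normaliser in the ambient general linear group. By (4), $\Gamma$ is linear. □

Given a surjective monoid morphism from $\Sigma^*$ to a group, the *word problem* is the set of strings sent to the identity.

**Corollary 14** *For a finitely generated group $\Gamma$, the following are equivalent.*

1. *Its word problem is tame.*
2. *Its word problem is planar.*
3. *$\Gamma$ is linear.*

*Proof* The syntactic monoid of the word problem is $\Gamma$, so (1) implies (3) by Theorem 13. If $\Gamma$ is linear, the entries of a faithful representation form a finite-state feature map, and the word problem is the preimage of one point. This gives (2), which implies (1). □

So whenever a word problem has any tame representation, there is a kernel with which the SPAN algorithm of Clark et al. (2011) learns it from positive data.

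As a negative example, consider instructions to move left, move right or toggle a lamp on an infinite line. The sequences that restore both the position and all the lamps do not form a tame language. The corresponding group has infinitely many commuting involutions, which is impossible in $GL_n(\mathbb R)$.

### 5.3 Copying

Let $\mathbf{Copy}=\{ww:w\in\Sigma^*\}$, where $\Sigma$ contains distinct letters $a$ and $b$. Here we use a separate argument. If $w$ is primitive, that is, not a proper power, then $w^t\in\mathbf{Copy}$ exactly when $t$ is even. We find a primitive string whose matrix oscillates too slowly for a given tame set to detect this parity.

**Theorem 15** *The language* **Copy** *is not tame.*

*Proof* Suppose it is, and enlarge the o-minimal structure as in (T4). Apply Lemma 3 with $P=\Sigma^*$. Define a morphism $\tau:\{a,b\}^+\to GL_r(\mathbb R)$ on letters by $\tau(x)=\sigma(zxz)$. The substitution $x\mapsto zxz$ is injective and uniform. So there is a tame set $R$ such that a non-empty string $w$ of even length is a square exactly when $\tau(w)\in R$.

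Suppose a real matrix $g$ has eigenvalues $e^{\alpha_j+\mathrm i\theta_j}$. Its positive powers lie on a curve
$$t\mapsto\operatorname{Re}\sum_{j=1}^r e^{t(\alpha_j+\mathrm i\theta_j)}P_j(t),$$
where the $P_j$ are complex matrix polynomials of degree less than $r$. Restricted to the interval where $t\ge0$ and $t\max_j|\theta_j|\le1$, all such curves form one tame family. By (T1), the set of times at which such a curve lies in $R$ has at most $c$ components, for some constant $c$.

Put $\eta=1/(4c+4)$. It suffices to find a primitive $w$ of even length such that every eigenvalue of $\tau(w)$ has argument in $[-2\eta,2\eta]$. The times $2,4,\dots,2c+2$ would then lie in $c+1$ distinct components.

The complex Zariski closure of the image of the even-length strings is a closed semigroup of invertible matrices, hence an algebraic group. Let $\mathbf H$ be its identity component, and let $P_0$ be the set of even-length strings mapped into $\mathbf H$. Then $\tau(P_0)$ is dense in $\mathbf H$, and $a^k,b^k\in P_0$ for some $k>0$. Let $\tau_1,\dots,\tau_s$ be the composition factors, under $\mathbf H$, of all the exterior powers of $\mathbb C^r$. We apply them to strings in $P_0$ through $\tau$.

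Choose an increasing sequence of multiples $n$ of $k$ along which, for every $j$,
$$\tau_j(a^n)/\|\tau_j(a^n)\|\longrightarrow D_j\ne0.$$
By Burnside's theorem, $\tau_j(\mathbf H)$ spans the full matrix algebra. So each function $g\mapsto\operatorname{tr}(D_j\tau_j(b^k)\tau_j(g))$ is a non-zero regular function on $\mathbf H$. Since $\mathbf H$ is irreducible as a variety, there is one $u\in b^kP_0$ with $\operatorname{tr}(D_j\tau_j(u))\ne0$ for all $j$.

By simultaneous Diophantine approximation, choose $m\ge2$ so that all non-zero eigenvalues of all the matrices $(D_j\tau_j(u))^m$ have arguments in $(-\eta,\eta)$. Take $n'>n>|u|$ far out in the sequence, and put
$$w=(a^nu)^{m-1}a^{n'}u.$$
Read cyclically, $w$ has a unique longest run of $a$s, so it is primitive.

Up to a positive scalar, $\tau_j(w)$ is arbitrarily close to $(D_j\tau_j(u))^m$, which has positive spectral radius. We may therefore assume that every eigenvalue of $\tau_j(w)$ of maximal modulus has argument in $(-\eta,\eta)$.

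List the eigenvalues $\lambda_1,\dots,\lambda_r$ of $\tau(w)$ in order of non-increasing modulus. The product $\lambda_1\cdots\lambda_i$ is an eigenvalue of maximal modulus on the $i$th exterior power, and hence on one of its composition factors. Its argument thus lies in $(-\eta,\eta)$. Taking successive quotients shows that every $\lambda_i$ has argument in $(-2\eta,2\eta)$, as required. □

## 6 Discussion

The failures reported by Clark et al. (2011) are of different kinds. Some reflect the particular kernels used: the strings of even length become planar as soon as the feature $(-1)^{|w|}$ is added. The failures on **Bracket** and on the unmarked copy language, which they call **CrossDepND**, persist for every finite-state feature map and every tame region. By contrast, $\{w\#w\}$ is planar, since one can compare injective numerical encodings of the two halves. The marker therefore makes an essential difference.

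None of the main hypotheses can simply be dropped. Without tameness, an injective feature map represents every language. With a bound on string length, (1) represents **Bracket**. With non-linear updates, two numbers suffice for it: the current value of $h$ and its running minimum. Our theorems accordingly do not cover stacks of recurrent layers separated by non-linearities. Nor do they cover rules that use $\kappa(w,w)$ for a kernel of infinite dimension.

For arbitrary matrices, the least dimension needed for $\mathbf{Bracket}_m$ lies between orders $m^{1/3}$ and $m^{1/2}$. We have not closed this gap, which comes from treating each rank separately in Theorem 10.

### 6.1 Related work

Several of our tools have precedents outside language theory. The sphere argument in Lemma 6 adapts an idea of Peterzil and Steinhorn (1999). Profiles are a concrete form of the $\mu$-types of Peterzil and Starchenko (2017), and Lemma 7 parallels their theorem that the stabilisers of such types are solvable and torsion-free. Semigroups of types over the real field were studied by Gismatullin et al. (2015). Our application requires control of chains of idempotents arising from arbitrary subsemigroups.

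The compact group in Theorem 13 is analogous to one that appears in the work of Guivarc'h and Raugi (2007) on large matrix semigroups. The choice of $u$ in Theorem 15 is in the spirit of Abels et al. (1995).

Corollary 14 belongs to a line of results that match language classes with classes of groups. Regular word problems correspond to finite groups (Anisimov 1971), and context-free ones to virtually free groups (Muller and Schupp 1983).

Weighted automata with neural decoders were considered by Merrill et al. (2020), and the languages of state space models by Sarrof et al. (2024). Our lower bounds for a single linear recurrent layer need no restriction on precision or decoder size, and no complexity-theoretic assumption.

## 7 Conclusion

We have given two algebraic constraints on every language defined by a finite-state string kernel and a tame decision region. Chains of idempotents in its syntactic monoid are bounded in terms of the dimension alone, and all its subgroups are linear. For word problems, hyperplanes therefore represent everything that tame regions can. Balanced brackets and unmarked copying have no such representation, so learning them exactly with tame regions requires features that weighted automata cannot compute.

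## References

Abels, H., Margulis, G. A., & Soifer, G. A. (1995). Semigroups containing proximal linear maps. *Israel Journal of Mathematics*, *91*, 1–30.

Ambainis, A., & Watrous, J. (2002). Two-way finite automata with quantum and classical states. *Theoretical Computer Science*, *287*(1), 299–311.

Anisimov, A. V. (1971). Group languages. *Kibernetika*, *4*, 18–24.

Ben-David, S., Eiron, N., & Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, *3*, 441–461.

Borel, A. (1991). *Linear algebraic groups* (2nd ed.). New York: Springer.

Clark, A., Costa Florêncio, C., & Watkins, C. (2011). Languages as hyperplanes: grammatical inference with string kernels. *Machine Learning*, *82*, 351–373.

Cortes, C., Haffner, P., & Mohri, M. (2004). Rational kernels: theory and algorithms. *Journal of Machine Learning Research*, *5*, 1035–1062.

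Fliess, M. (1974). Propriétés booléennes des langages stochastiques. *Mathematical Systems Theory*, *7*, 353–359.

Freivalds, R., Yakaryılmaz, A., & Say, A. C. C. (2010). A new family of nonstochastic languages. *Information Processing Letters*, *110*(10), 410–413.

Gismatullin, J., Penazzi, D., & Pillay, A. (2015). Some model theory of SL(2,R). *Fundamenta Mathematicae*, *229*, 117–128.

Göös, M., Harms, N., Imbach, V., & Sokolov, D. (2025). Sign-rank of k-Hamming distance is constant. arXiv:2506.12022.

Guivarc'h, Y., & Raugi, A. (2007). Actions of large semigroups and random walks on isometric extensions of boundaries. *Annales Scientifiques de l'École Normale Supérieure*, *40*(2), 209–249.

Hindman, N., & Strauss, D. (2012). *Algebra in the Stone–Čech compactification* (2nd ed.). Berlin: De Gruyter.

Marker, D., & Steinhorn, C. (1994). Definable types in o-minimal theories. *Journal of Symbolic Logic*, *59*(1), 185–198.

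Merrill, W., Weiss, G., Goldberg, Y., Schwartz, R., Smith, N. A., & Yahav, E. (2020). A formal hierarchy of RNN architectures. In *Proceedings of the 58th annual meeting of the Association for Computational Linguistics*.

Muller, D. E., & Schupp, P. E. (1983). Groups, the theory of ends, and context-free languages. *Journal of Computer and System Sciences*, *26*(3), 295–310.

Nasu, M., & Honda, N. (1971). A context-free language which is not acceptable by a probabilistic automaton. *Information and Control*, *18*(3), 233–236.

Onishchik, A. L., & Vinberg, E. B. (1990). *Lie groups and algebraic groups*. Berlin: Springer.

Peterzil, Y., & Starchenko, S. (2017). Topological groups, μ-types and their stabilizers. *Journal of the European Mathematical Society*, *19*(10), 2965–2995.

Peterzil, Y., & Steinhorn, C. (1999). Definable compactness and definable subgroups of o-minimal groups. *Journal of the London Mathematical Society*, *59*(3), 769–786.

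Rabin, M. O. (1963). Probabilistic automata. *Information and Control*, *6*(3), 230–245.

Remscrim, Z. (2020). The power of a single qubit: two-way quantum finite automata and the word problem. In *47th international colloquium on automata, languages, and programming*.

Sarrof, Y., Veitsman, Y., & Hahn, M. (2024). The expressive capacity of state space models: a formal language perspective. In *Advances in neural information processing systems 37*.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, *508*, 189–211.

Turakainen, P. (1969). Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, *21*, 303–309.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.
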